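# M-Estimation of a Parametric Template at the Root-n Rate in Locally Analytic Warping Models with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $n$ noisy images, obtained from an unknown template by random diffeomorphic flows, on a fixed grid of pixels. Bigot, Gadat and Loubes proved that a least-squares M-estimator approaches the minimizers of a limit contrast. Their theorem gives no rate, and these minimizers may differ from the template. We study another M-estimator, which uses neither the law of the deformations nor the law of the noise. The noise is assumed to be centered and i.i.d., and one pixel must lie on the boundary of the image. For a finite dictionary of templates, under a local analytic identifiability condition, the estimator converges to the true template at the rate $n^{-1/2}$ for every bounded noise law. We verify the condition on sufficiently fine grids for almost every polynomial template of sufficiently high degree, with analytic vector fields, or with B-spline fields when the zero field is in the support of the deformation law. The proof relies on the Beurling–Malliavin multiplier theorem, and the conclusion can fail for Gaussian noise. For a general compact class containing the template, we prove convergence to the set of observationally equivalent templates.

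**Keywords** Image warping · Template estimation · M-estimation · Deconvolution · Parametric rate · Beurling–Malliavin theorem

## 1 Introduction

A collection of similar images is often described by a single template, from which each image differs by a deformation of the plane and by measurement noise. The resolution is fixed by the acquisition device, whereas the number of images can be increased. It is therefore natural to ask whether more images allow one to recover the template, and how fast.

Bigot, Gadat and Loubes [7] studied this regime for deformations generated by random vector fields. Their estimator minimizes the average cost of the best alignment of a candidate onto each image. For bounded noise and a Lipschitz template, their Theorem 1 states that its accumulation points minimize a limit contrast. Their Theorem 2 treats a penalized version over a finite dictionary. Neither theorem gives a rate, and the relation between the limit and the true template is left open [7, Sect. 4.1]. The consistency theorem for the Bayesian approach of [1] also concerns the optimizers of a limit criterion.

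It is now known that estimators based on optimal alignment are asymptotically biased in many models with a group action [13, 19]. Consistency and minimax rates have been obtained by letting the number of design points grow [5, 8]. Randomly shifted curves in white noise have been treated by deconvolution when the law of the shifts is known [6], and with logarithmic rates when it is not [9]. When a finite group permutes the pixels, polynomial invariants lead to parametric rates [21]. These tools do not apply to the flows of [7], which neither form a group nor act on the vector of pixel values.

The problem also belongs to the theory of errors in variables. Butucea and Taupin [10] obtain the parametric rate for a known noise law, when a weighted regression function is smooth enough relative to the noise. A bounded noise, however, may have a characteristic function with zeros (see [2]) and with a very fast and irregular decay. Deconvolution with a completely unknown noise is possible [15]. It gives an almost parametric rate for the radius of a sphere [11], and logarithmic rates for general supports [12]; see also [16] for Gaussian noise.

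Our aim is to recover the true template at a fixed resolution and a fixed noise level. We assume that the noise is centered and i.i.d., and that the grid contains a boundary pixel. The noise law is unknown and may be any bounded law, or more generally any law satisfying H1 below. We obtain three results.

- For any compact class containing the template, our estimator converges to the set of templates that can generate the law of the data. Its noise-free alignment cost is $O((\log n)^{-2})$ (Theorem 1).
- For a finite dictionary, its mean squared distance to the true template is $O(1/n)$, provided that the template can locally be read from noise-free images by an analytic map (Theorem 2). This is the main result.
- The latter condition holds on fine enough grids for almost every polynomial template of high enough degree. This is proved for analytic vector fields, and for B-spline fields when the zero field is in the support of their law. The amplitude of the deformations is arbitrary (Theorem 3).

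To our knowledge, Theorem 2 is the first result giving convergence to the true template, with a rate, on a fixed grid in the model of [7]. We also know of no earlier root-$n$ result for merely locally analytic errors-in-variables models that covers all bounded noise laws.

Section 2 describes the model, and Sect. 3 defines the estimator and states the theorems. Section 4 compares the estimator with least squares and shows the limits of the results. After a short conclusion, the proofs are gathered in Appendix A.

## 2 Model for Randomly Warped Images

### 2.1 Deformations Generated by Vector Fields

We follow [7]. Let $\Omega=[0,1]^2$, and let $e_k=(e_k^1,e_k^2)$, $k=1,\dots,K$, be $C^1$ vector fields on $\Omega$ that vanish on $\partial\Omega$. The fields
$$v_a=\Big(\sum_k a_k^1e_k^1,\ \sum_k a_k^2e_k^2\Big),\qquad a\in\mathbb R^{2K},$$
form a vector space $\mathcal V$ of dimension at most $2K$. For $A>0$, let $\mathcal V_A=\{v_a:a\in[-A,A]^{2K}\}$. We write $\Phi_v^t$ for the flow of $v$ and $\Phi_v=\Phi_v^1$, which is a diffeomorphism of $\Omega$.

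### 2.2 Noisy Observations

Fix a grid of $N$ pixels in $\Omega$. A template $Z\in C(\Omega)$ and a field $v$ produce the noise-free image
$$X(Z,v)=\big(Z(\Phi_v(p))\big)_{p}\in\mathbb R^N .$$
We observe
$$I_i=X(I^\star,v_i)+\varepsilon^i,\qquad i=1,\dots,n,\tag{2.1}$$
where the $v_i$ are i.i.d. with an unknown law $\gamma^\star$ on $\mathcal V_A$ and are independent of the noise. In [7] the coefficients of $v_i$ are i.i.d. with a law $P_A$. We do not need this restriction.

Let $\mu_{Z,\gamma}$ be the law of $X(Z,v)$ when $v\sim\gamma$, and put $\mu^\star=\mu_{I^\star,\gamma^\star}$. For a finite measure $\tau$, we write $\varphi_\tau(t)=\int e^{it\cdot x}d\tau(x)$.

### 2.3 Assumptions

**H1** The variables $\varepsilon^i(p)$ are i.i.d. Their law $\nu$ is centered, has a finite variance $\sigma^2$, and satisfies
$$J(\nu):=-\frac1\pi\int_{\mathbb R}\frac{\log|\varphi_\nu(t)|}{1+t^2}\,dt<\infty .$$

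**H2** One pixel $p_0$ lies on $\partial\Omega$.

**H3** The template $I^\star$ belongs to a known set $\mathcal Z\subset C(\Omega)$ that is compact for the supremum norm. The law $\gamma^\star$ belongs to a known weakly closed set $\mathcal G$ of probability measures on $\mathcal V_A$.

One may take for $\mathcal G$ the set of all laws on $\mathcal V_A$. We fix $R>0$ such that $\|Z\|_\infty\le R$ on $\mathcal Z$.

Every centered bounded law satisfies H1. Indeed, suppose only that $\varepsilon\ge -B$. Then $f(z)=\mathbb Ee^{iz(\varepsilon+B)}$ is bounded and holomorphic in the upper half-plane, so the Jensen and Poisson inequalities give
$$-B\le\log f(i)\le -J(\nu).$$
Thus $J(\nu)\le B$. In particular, H1 also covers centered Poisson and Gamma noise. It covers Laplace noise by direct computation, and it excludes Gaussian noise.

Since the fields vanish on the boundary, H2 gives $I_i(p_0)=I^\star(p_0)+\varepsilon^i(p_0)$. The data therefore contain a translated sample of the noise. The theorems of [7] require neither H2 nor centered i.i.d. noise, and they allow $I^\star\notin\mathcal Z$. We use these conditions to relate the limit to $I^\star$.

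## 3 Statistical Estimation of the Template

### 3.1 A Contrast Between Laws of Images

Let $w(t)=\frac2\pi(1+t^2)^{-2}$, which is a probability density with second moment $1$. For a finite signed measure $\tau$ on $\mathbb R^d$, set
$$\|\tau\|^2=\int_{\mathbb R^d}|\varphi_\tau(t)|^2\prod_{j=1}^d w(t_j)\,dt .$$
Let $P_n$ be the empirical law of the images. Let $\tilde\nu_n$ be the empirical law of the numbers $I_i(p_0)-\frac1n\sum_jI_j(p_0)$.

**Definition 1** (Empirical contrast) For $Z\in\mathcal Z$, let
$$\Delta_n(Z)=\min_{\gamma\in\mathcal G}\big\|P_n-\mu_{Z,\gamma}*\tilde\nu_n^{\otimes N}\big\| .$$
The estimator $\hat Z_n$ is any measurable minimizer of $\Delta_n$ over $\mathcal Z$.

The minima exist because the norm is a continuous function of $(Z,\gamma)$ on a compact set. No smoothing parameter has to be chosen.

The ingredients of this definition are known. Replacing incidental parameters by their law goes back to Kiefer and Wolfowitz [17], and the use of a noise sample in deconvolution is studied in [20]. A kernel distance between the data and a noise-convolved model is used in [23]. Our contribution is the analysis of the estimator.

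### 3.2 Convergence over a Compact Class

Define
$$Q^\star=\{Z\in\mathcal Z:\ \mu_{Z,\gamma}=\mu^\star\text{ for some }\gamma\in\mathcal G\},$$
$$F_0(Z)=\int\min_{v\in\mathcal V_A}|x-X(Z,v)|^2\,d\mu^\star(x).$$
The set $Q^\star$ contains $I^\star$, and no procedure can distinguish between its elements. The function $F_0$ is the limit contrast of [7] with the noise removed. It vanishes on $Q^\star$.

**Theorem 1** *Under H1–H3,*
$$\inf_{Z\in Q^\star}\|\hat Z_n-Z\|_\infty\to0\quad a.s.,\qquad\text{and}\qquad \mathbb E F_0(\hat Z_n)\le \frac{C}{(\log n)^2}\quad(n\ge2).$$
*The constant $C$ depends only on $N$, $R$ and upper bounds for $\sigma$ and $J(\nu)$.*

Hence $\hat Z_n$ converges to $I^\star$ whenever $I^\star$ is identifiable.

The conclusion of [7] for a misspecified model has a counterpart here, with a rate. Suppose that the images are i.i.d. from any law $P$ under which $I(p_0)$ has a finite variance, and let $\nu$ be the centered law of $I(p_0)$. Put $\Delta(Z)=\min_\gamma\|P-\mu_{Z,\gamma}*\nu^{\otimes N}\|$. By Lemma 3 in Appendix A.2, the accumulation points of $\hat Z_n$ almost surely minimize $\Delta$, and $\mathbb E\Delta(\hat Z_n)-\min\Delta=O(n^{-1/2})$.

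### 3.3 The Parametric Rate for Basis Expansions

As in Theorem 2 of [7], let now
$$\mathcal Z=\Big\{Z_\theta=\sum_{\lambda=1}^q\theta_\lambda\psi_\lambda:\ \theta\in\Theta\Big\},$$
where the $\psi_\lambda$ are continuous and $\Theta\subset\mathbb R^q$ is compact. Write $I^\star=Z_{\theta^\star}$ and $\hat Z_n=Z_{\hat\theta_n}$. We assume that, near one configuration of noise-free images, the template is an analytic function of these images.

**H4** There exist an integer $\ell\ge1$, a point $x_0$ in the support of $(\mu^\star)^{\otimes\ell}$, an open neighborhood $\mathcal U\subset\mathbb R^{\ell N}$ of $x_0$, and a real-analytic map $T:\mathcal U\to\mathbb R^q$ with the following property. For all $\theta\in\Theta$ and $v_1,\dots,v_\ell\in\mathcal V_A$,
$$x=\big(X(Z_\theta,v_1),\dots,X(Z_\theta,v_\ell)\big)\in\mathcal U\quad\Longrightarrow\quad T(x)=\theta .$$

The neighborhood may be much smaller than the amplitude of the noise. The estimator does not use $\ell$, $x_0$, $\mathcal U$ or $T$.

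**Theorem 2** *Under H1–H4, $\hat\theta_n\to\theta^\star$ almost surely, and there is a constant $C$ such that*
$$\mathbb E|\hat\theta_n-\theta^\star|^2+\mathbb E\|\hat Z_n-I^\star\|_\infty^2\le\frac Cn\qquad\text{for all }n\ge1 .$$
*For fixed $\nu$, the bound holds uniformly when the true parameter ranges over a neighborhood of $(\theta^\star,\gamma^\star)$ in $\Theta\times\mathcal G$.*

This order cannot be improved in general. Suppose that $\nu$ has finite Fisher information, as does the density proportional to $\cos^2x$ on $[-\pi/2,\pi/2]$. For a fixed $\gamma$, the Hellinger distance between the laws of an image under $\theta$ and $\theta'$ is then $O(|\theta-\theta'|)$. If $\Theta$ contains a segment through $\theta^\star$, the two-point method gives a local minimax lower bound of order $1/n$.

### 3.4 Verification of the Identifiability Condition

**Proposition 1** *Let $S$ be a set of pixels, and let $v_1^\star,\dots,v_\ell^\star$ belong to the support of $\gamma^\star$. Consider the map*
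$$(\theta,v_1,\dots,v_\ell)\mapsto\big(Z_\theta(\Phi_{v_j}(p))\big)_{j\le\ell,\ p\in S}$$
*on $\mathbb R^q\times\mathcal V^\ell$. Assume that it is analytic near $(\theta^\star,v_1^\star,\dots,v_\ell^\star)$, that its differential at this point is injective, and that no other point of $\Theta\times\mathcal V_A^\ell$ has the same image. Then H4 holds.*

Analyticity is needed near one point only, so piecewise polynomial fields are allowed. We say that a grid has mesh at most $h$ if every point of $\Omega$ is within distance $h$ of a pixel.

**Theorem 3** *Let $(\psi_\lambda)$ be a basis of the polynomials of total degree at most $D$, with $D>2K$. Let $A>0$ be arbitrary and let $v_0\in\mathcal V_A$. Assume one of the following:*

*(a) the components of the $e_k$ are tensor-product B-splines of class $C^1$, and $v_0=0$;*

*(b) the $e_k$ are analytic in a neighborhood of $\Omega$.*

*Then there is $h_0>0$, depending only on $(e_k)$, $A$, $D$ and $v_0$, with the following property. For each grid of mesh at most $h_0$, there is a Lebesgue-null set $\mathcal N\subset\mathbb R^q$ such that H4 holds whenever $\theta^\star\in\Theta\setminus\mathcal N$ and $v_0$ belongs to the support of $\gamma^\star$.*

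Case (a) contains the random deformations proposed in [7], namely B-spline fields with uniform coefficients on $[-A,A]$. Case (b) applies to any deformation law, by choosing $v_0$ in its support.

## 4 Discussion

### 4.1 Why the Rate Does Not Depend on the Smoothness of the Noise

Theorem 1 controls the whole law of the noise-free images, which is a severely ill-posed problem. Theorem 2 only needs the integrals of $\chi T$ and $\chi$ against this law, where $\chi$ is some cutoff function supported in $\mathcal U$.

Multiplying by a weight to make a functional easier to deconvolve is an idea of [10]. The difficulty here is that a cutoff cannot be analytic, while $\varphi_\nu$ may decay almost exponentially. Proposition 3 in Appendix A.1 shows that every noise law satisfying H1 admits a cutoff with arbitrarily small support for which these integrals are Lipschitz functions of the law of the data. This cutoff appears only in the proof. The result is in the spirit of the theory of convolution equations in non-quasi-analytic classes [14].

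### 4.2 Comparison with Least Squares and Limits of the Results

A simple instance of (2.1) suffices to illustrate three points. Take $K=1$ and two interior pixels $p',p''$. For $A$ small, choose a smooth $e_1^1=e_1^2$ that equals $1$ on two disjoint squares of half-side $A$ centered at $p'$ and $p''$, and vanishes on $\partial\Omega$ and at the other pixels. The flow translates $p'$ and $p''$ by $(a^1,a^2)$ and fixes the other pixels.

Given Lipschitz functions $g_1,g_2$ on $[-A,A]$, multiplication by fixed cutoffs yields a Lipschitz template $Z[g_1,g_2]$, linear in $(g_1,g_2)$. Its noise-free image equals $(g_1(a^1),g_2(a^1))$ at $(p',p'')$ and zero elsewhere. The coefficients $a^1,a^2$ are i.i.d. with law $P_A$.

**Proposition 2** *The following statements hold in this model.*

*(i) Let $Z_\theta=\theta Z[\cos(\pi\,\cdot/A),\sin(\pi\,\cdot/A)]$, $\Theta=[0,2]$ and $\theta^\star=1$. Then H4 holds. For every $P_A$ and every centered bounded $\nu\ne\delta_0$, the unpenalized estimator of [7] converges almost surely to a value larger than $1$.*

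*(ii) For each $n\ge2$, there exist a law $P_A$, a centered law $\nu$ on $[-A,A]$, and a class $\mathcal Z$ of two templates such that every $\mathcal Z$-valued estimator $\tilde Z$ satisfies $\max_{I^\star\in\mathcal Z}\mathbb EF_0(\tilde Z)\ge c(\log n)^{-2}$. The constant $c>0$ does not depend on $n$, and the supremum norms and Lipschitz constants of the templates are bounded uniformly in $n$.*

*(iii) Let $\nu$ be the standard Gaussian law, assumed known, and let $P_A$ be uniform. There is a finite dictionary satisfying H4 such that, over every neighborhood of $(\theta^\star,\gamma^\star)$, the minimax mean squared error for $\theta$ multiplied by $n$ tends to infinity. Here $\mathcal G$ is the set of all laws on $\mathcal V_A$.*

Part (i) is the classical bias of circle fitting, and it shows that the contrast of [7] has to be changed. Part (ii) shows that the uniform bound of Theorem 1 has the right order. Its construction resembles the oscillating alternatives used for manifold deconvolution in [16].

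Part (iii) shows that the condition $J(\nu)<\infty$ cannot be deleted from Theorem 2, whatever the estimator. The obstruction is that a function admitting an unbiased estimator under Gaussian noise must be entire; see [22].

## 5 Conclusion and Perspectives

Under H1–H4, the true template can be estimated at the parametric rate on a fixed grid, although the individual deformations are not estimated and both nuisance laws are unknown.

Several questions remain open. The constant in Theorem 2 depends on the noise law, is not explicit, and may grow quickly with $N$. We have verified H4 generically for polynomial dictionaries only. Finally, the inner minimization in Definition 1 is convex when $\mathcal G$ is convex, but the outer one need not be, and we give no computational guarantee.

## Appendix A

The letter $C$ denotes constants that may change from line to line.

### A.1 A Local Inversion Inequality

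For $z=x+iy$ with $y\ne0$, put
$$\mathsf p_z(s)=\frac{|y|}{\pi((s-x)^2+y^2)},\qquad \mathsf P[g](z)=\int g(s)\,\mathsf p_z(s)\,ds .$$
An entire function $f$ of exponential type belongs to the *Cartwright class* if $\int\log^+|f|\,\mathsf p_i<\infty$. We use two published results.

**(P)** [18, Vol. I, Chap. III] If $f\not\equiv0$ is in the Cartwright class and has type at most $\kappa$, then $\log|f|$ is integrable against $\mathsf p_i$, and $\log|f(z)|\le\kappa|y|+\mathsf P[\log|f|](z)$ for $y\ne0$.

**(BM)** ([4]; see [3, Theorem 1.6]) If $f$ is in the Cartwright class and $a>0$, there is an entire function $G\not\equiv0$ of type at most $a$ such that $G$ and $Gf$ are bounded on $\mathbb R$.

Let $\mathcal F$ be the space of functions $\varphi_\tau$, where $\tau$ is a complex measure on $[-R,R]$. Equip it with the norm $\|f\|_\nu^2=\int|f\varphi_\nu|^2w$. This is indeed a norm, since $J(\nu)<\infty$ forces $\varphi_\nu\ne0$ almost everywhere. The first lemma uses the classical reproducing-kernel construction of weighted approximation theory.

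**Lemma 1** *Assume $J(\nu)<\infty$.*

*(i) There is a constant $C$, depending only on $R$ and an upper bound for $J(\nu)$, such that $|f(z)|\le e^{C(1+|z|)}\|f\|_\nu$ for all $f\in\mathcal F$ and $z\in\mathbb C$.*

*(ii) There is a function $E$ in the Cartwright class such that, for all real $t$ and all $f\in\mathcal F$,*
$$E(t)\ge1+t^2,\qquad |f(t)|\le\frac{E(t)}{1+t^2}\,\|f\|_\nu .$$

*Proof* Let $\omega(s)=-\log|\varphi_\nu(s)|+\frac12\log(1+s^2)\ge0$ and $U=\mathsf P[\omega]$. Then $U(i)=J(\nu)+\log2$ and $|\varphi_\nu|^2w=2e^{-2\omega}\mathsf p_i$. The Cauchy–Schwarz inequality gives $s^2\le(1+x^2/y^2)((s-x)^2+y^2)$, from which
$$\mathsf p_z/\mathsf p_i\le(1+|z|^2)/|y| .$$
Suppose $\|f\|_\nu=1$. By (P) and Jensen's inequality,
$$\begin{aligned}\log|f(z)|&\le R|y|+U(z)+\tfrac12\log \mathsf P\big[|f|^2e^{-2\omega}\big](z)\\&\le R|y|+U(z)+\tfrac12\log\frac{1+|z|^2}{|y|}=:\Psi(z).\end{aligned}$$
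Note that $\Psi\ge0$. Let $M(z)=\sup\{|f(z)|:\|f\|_\nu=1\}$. Since each $\log|f|$ is subharmonic, every disc $B(z,r)$ satisfies
$$\log^+M(z)\le\frac1{\pi r^2}\int_{B(z,r)}\Psi .\tag{A.1}$$

Take first $r=1+|z|$, so that $B(z,r)\subset[-2r,2r]^2$. On $[-2r,2r]$ we have $\mathsf p_{2ri}\ge1/(4\pi r)$. We also have $U(i\lambda)\le\lambda U(i)$ for $\lambda\ge1$. The semigroup property of the Poisson kernel thus gives, for $0<|y|\le2r$,
$$\int_{-2r}^{2r}U(x+iy)\,dx\le4\pi r\,U\big(i(2r+|y|)\big)\le16\pi r^2U(i).$$
Hence $U$ contributes at most $64rU(i)$ to (A.1). The other two terms of $\Psi$ contribute at most $C(1+R)r$. This proves (i).

Take next $r=1$ and $z=t\in\mathbb R$. For non-real $\zeta\in B(0,1)$,
$$\int U(t+\zeta)\,\mathsf p_i(t)\,dt=U\big(\operatorname{Re}\zeta+i(1+|\operatorname{Im}\zeta|)\big),$$
and this is bounded in $\zeta$. The other terms of $\Psi$ contribute at most $C\log(2+|t|)$ to (A.1). Therefore
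$$\int\log^+M(t)\,\mathsf p_i(t)\,dt<\infty .\tag{A.2}$$

The space $\mathcal F$ is separable, so it contains an orthonormal sequence $(f_j)$ with dense span. Evaluation at $z$ has norm $M(z)$. It follows that $\sum_j|f_j(z)|^2\le M(z)^2$, and that $f(z)=\sum_j\langle f,f_j\rangle f_j(z)$ for $f\in\mathcal F$.

The series
$$H(z)=\sum_jf_j(z)\overline{f_j(\bar z)}$$
converges pointwise, with partial sums bounded by $M(z)M(\bar z)$. By (i) and Vitali's theorem, $H$ is entire of exponential type. On the real line, $0\le H\le M^2$ and $|f|\le\sqrt H\,\|f\|_\nu\le(1+H)\|f\|_\nu$. In view of (A.2), the function $E(z)=(1+z^2)(1+H(z))$ satisfies (ii). □

Applying (BM) to $E$ would give a cutoff. In order to multiply this cutoff by analytic functions, we must also control all derivatives of the multiplier, with an arbitrarily small geometric ratio. We therefore apply (BM) to a high power of $E$. The underlying principle, that the smallness of a function of small type spreads to nearby points, is known; see [3, Sect. 1.3].

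**Lemma 2** *Let $E$ be in the Cartwright class, with $E\ge1$ on $\mathbb R$. For every $\rho>0$, there is an entire function $G\not\equiv0$ of type at most $\rho/4$ such that*
$$|G^{(k)}(t)|\,E(t)\le(e\rho)^k\qquad(t\in\mathbb R,\ k\ge0).$$

*Proof* Let $\kappa$ be the type of $E$ and let $a=\rho/4$. Choose $\epsilon\in(0,1]$ with $\kappa\epsilon\le a$, and an integer $j\ge4/\epsilon^2$. By (BM), there is $G\not\equiv0$ of type at most $a$ with $|G|E^j\le1$ on $\mathbb R$. This settles the case $k=0$.

Put $V=\mathsf P[\log E]\ge0$. By (P), for non-real $\zeta$,
$$\log|G(\zeta)|\le a|\operatorname{Im}\zeta|-jV(\zeta),\qquad\log|E(\zeta)|\le\kappa|\operatorname{Im}\zeta|+V(\zeta).$$
Fix $t\in\mathbb R$ and $r>0$, and let $\bar V$ be the mean of $V$ over $B(t,r)$. If $|z-t|\le r$, then $B(z,2r)$ contains $B(t,r)$, and $|\operatorname{Im}\zeta|\le3r$ on $B(z,2r)$. Apply the sub-mean inequality to $\log|G|$ on $B(z,2r)$ and to $\log|E|$ on $B(t,\epsilon r)$. Since $V\ge0$, we get
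$$\log|G(z)|\le3ar-\tfrac j4\bar V,\qquad\log E(t)\le ar+\epsilon^{-2}\bar V .$$
The first inequality shows that $\bar V<\infty$. Adding the two gives $|G(z)|E(t)\le e^{\rho r}$ for $|z-t|\le r$. Cauchy's estimate with $r=k/\rho$ now yields
$$|G^{(k)}(t)|E(t)\le k!\,(\rho/k)^ke^k\le(e\rho)^k.\qquad\square$$

**Proposition 3** *Assume $J(\nu)<\infty$, and let $x_0\in\mathbb R^d$ and $\rho_0>0$. There is a continuous function $\chi:\mathbb R^d\to\mathbb C$, compactly supported in $\{|x-x_0|_\infty<\rho_0\}$, with $\chi(x_0)\ne0$ and the following property. For every bounded holomorphic function $g$ on the polydisc $\{z\in\mathbb C^d:|z-x_0|_\infty<\rho_0\}$, and every finite signed measure $\tau$ on $[-R,R]^d$,*
$$\Big|\int\chi g\,d\tau\Big|\le(2\pi)^d\,\sup|g|\ \|\tau*\nu^{\otimes d}\| .$$

*Proof* As a function of any one coordinate, $\varphi_\tau$ belongs to $\mathcal F$. Applying the square of the inequality of Lemma 1(ii) in each coordinate in turn, we obtain
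$$|\varphi_\tau(t)|\le\|\tau*\nu^{\otimes d}\|\prod_{j=1}^d\frac{E(t_j)}{1+t_j^2}.\tag{A.3}$$

Let $\rho=\rho_0/12$, and take $G$ from Lemma 2. Each derivative of $G$ is $O((1+t^2)^{-1})$ on $\mathbb R$. The function $\eta(x)=\int G(t)e^{itx}dt$ is continuous and not identically zero. By the Paley–Wiener theorem, it is supported in $[-\rho/4,\rho/4]$. Integration by parts gives
$$x^k\eta(x)=i^k\int G^{(k)}(t)e^{itx}dt .$$

Choose $b$ with $\eta(b)\ne0$, and set $c=x_0-(b,\dots,b)$ and $\chi(x)=\prod_j\eta(x_j-c_j)$. Then $\chi(x_0)\ne0$, and $\chi$ is supported in $\{|x-x_0|_\infty\le\rho/2\}$. For every multi-index $\alpha$, Fubini's theorem, (A.3) and Lemma 2 give
$$\begin{aligned}\Big|\int\chi(x)(x-c)^\alpha d\tau(x)\Big|&\le\int|\varphi_\tau(t)|\prod_j|G^{(\alpha_j)}(t_j)|\,dt\\&\le\pi^d(e\rho)^{|\alpha|}\|\tau*\nu^{\otimes d}\| .\end{aligned}$$
The Taylor coefficients of $g$ at $c$ are bounded by $(6\rho)^{-|\alpha|}\sup|g|$, and the Taylor series converges uniformly on the support of $\chi$. The result follows because $\sum_\alpha(e/6)^{|\alpha|}\le2^d$. □

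### A.2 Fluctuations of the Contrast

Let $P$ be the law of an image, and put
$$\delta_n=\|P_n-P\|+N\|\tilde\nu_n-\nu\| .$$
Let $\hat\gamma_n$ attain the minimum in $\Delta_n(\hat Z_n)$, and write $\hat\mu_n=\mu_{\hat Z_n,\hat\gamma_n}$.

**Lemma 3** *Suppose that the images are i.i.d., and that the centered law $\nu$ of $I(p_0)$ has a finite variance $\sigma^2$. Then $\delta_n\to0$ almost surely, and*
$$\mathbb E\delta_n^2\le\frac{(1+N+N\sigma)^2}{n},\qquad\sup_{\mathcal Z}|\Delta_n-\Delta|\le\delta_n .$$
*Under H1–H3, we have in addition*
$$\|(\hat\mu_n-\mu^\star)*\nu^{\otimes N}\|\le2\delta_n .\tag{A.4}$$

*Proof* Let $\nu_n$ and $\bar\varepsilon$ be the empirical law and the empirical mean of the variables $I_i(p_0)-\mathbb EI_i(p_0)$. Then $|\varphi_{\tilde\nu_n}(t)-\varphi_{\nu_n}(t)|\le|t\bar\varepsilon|$, so that
$$\|\tilde\nu_n-\nu\|\le\|\nu_n-\nu\|+|\bar\varepsilon| .$$
An empirical characteristic function has variance at most $1/n$ at each point. This gives the bound on $\mathbb E\delta_n^2$. Almost sure convergence follows from the law of large numbers and dominated convergence.

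Convolution with a probability measure does not increase $\|\cdot\|$. For probability measures $\alpha,\beta$, a telescoping sum gives
$$\|\alpha^{\otimes k}-\beta^{\otimes k}\|\le k\|\alpha-\beta\| .\tag{A.5}$$
Consequently, for every probability measure $\mu$, the numbers $\|P_n-\mu*\tilde\nu_n^{\otimes N}\|$ and $\|P-\mu*\nu^{\otimes N}\|$ differ by at most $\delta_n$. This bounds $|\Delta_n-\Delta|$.

Under H1–H3 we have $P=\mu^\star*\nu^{\otimes N}$. Using the last observation for $\hat\mu_n$, then the minimality of $\hat\mu_n$, and then the same observation for $\mu^\star$, we get
$$\|P-\hat\mu_n*\nu^{\otimes N}\|\le\delta_n+\|P_n-\mu^\star*\tilde\nu_n^{\otimes N}\|\le2\delta_n .\qquad\square$$

### A.3 Proof of Theorem 1

Work on the event $\delta_n\to0$, and let $(Z,\gamma)$ be an accumulation point of $(\hat Z_n,\hat\gamma_n)$. By (A.4) and continuity, $\|(\mu_{Z,\gamma}-\mu^\star)*\nu^{\otimes N}\|=0$. Since $\varphi_\nu\ne0$ almost everywhere, $\mu_{Z,\gamma}=\mu^\star$, that is, $Z\in Q^\star$. The first assertion follows from the compactness of $\mathcal Z\times\mathcal G$.

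For the second assertion, let $\tau=\mu^\star-\hat\mu_n$. Lemma 1(i), applied in each coordinate, and (A.4) give
$$|\varphi_\tau(t)|\le2\delta_n\,e^{C(N+|t|_1)} .$$
Let $\xi$ have independent coordinates with density proportional to $(\sin(x/4)/x)^4$. For $L\ge1$, the vector $\xi_L=\xi/L$ satisfies $\mathbb E|\xi_L|^2\le C/L^2$, and its characteristic function is supported in $[-L,L]^N$. By Fourier inversion, the convolution of $\tau$ with the law of $\xi_L$ has a density bounded by $e^{C_1L}\delta_n$, for some constant $C_1>0$.

Put $h(x)=\min_{v\in\mathcal V_A}|x-X(\hat Z_n,v)|^2$ and $h_1=h\mathbf 1_{[-2R,2R]^N}$, so that $\int h_1(x)dx\le C$. For $x\in[-R,R]^N$ and $y\in\mathbb R^N$,
$$h(x)\le2h_1(x+y)+4N|y|^2 .$$
If $|y|_\infty\le R$, this follows from the triangle inequality. Otherwise it follows from $h(x)\le4NR^2$. Moreover, $h_1(x+y)\le|y|^2$ for $\hat\mu_n$-almost every $x$. Hence
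$$\begin{aligned}F_0(\hat Z_n)&\le2\int\mathbb E_\xi h_1(x+\xi_L)\,d\mu^\star(x)+\frac C{L^2}\\&\le2\int\mathbb E_\xi h_1(x+\xi_L)\,d\tau(x)+\frac C{L^2}\ \le\ Ce^{C_1L}\delta_n+\frac C{L^2}.\end{aligned}$$
It remains to take $L=\max(1,\log n/(4C_1))$ and to use Lemma 3. □

### A.4 Proof of Theorem 2

Let $d=\ell N$. Choose $\rho_0$ so small that $T$ has a bounded holomorphic extension to the polydisc of radius $\rho_0$ around $x_0$, and that the real points of this polydisc lie in $\mathcal U$. Let $\chi$ be given by Proposition 3.

The function $\chi$ is continuous and does not vanish at $x_0$, which belongs to the support of $(\mu^\star)^{\otimes\ell}$. The complex measure $\chi\cdot(\mu^\star)^{\otimes\ell}$ is therefore nonzero, and so is its Fourier transform. We can thus fix $\xi\in\mathbb R^d$ such that
$$c(\theta,\gamma)=\int\chi(x)e^{i\xi\cdot x}\,d\mu_{Z_\theta,\gamma}^{\otimes\ell}(x)$$
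is nonzero at $(\theta^\star,\gamma^\star)$.

For $\lambda\le q$, consider the function
$$g_\lambda(z)=e^{i\xi\cdot z}\big(T_\lambda(z)-\hat\theta_{n,\lambda}\big).$$
It is holomorphic on the polydisc. Since $\Theta$ is bounded, $\sup|g_\lambda|$ is bounded by a deterministic constant. By H4, $T=\theta$ almost everywhere on $\mathcal U$ with respect to $\mu_{Z_\theta,\gamma}^{\otimes\ell}$. Hence, for all $(\theta,\gamma)\in\Theta\times\mathcal G$,
$$\int\chi g_\lambda\,d\mu_{Z_\theta,\gamma}^{\otimes\ell}=c(\theta,\gamma)\,(\theta_\lambda-\hat\theta_{n,\lambda}).\tag{A.6}$$
In particular, this integral vanishes at $(\hat\theta_n,\hat\gamma_n)$.

Apply Proposition 3 to $\tau=(\mu^\star)^{\otimes\ell}-\hat\mu_n^{\otimes\ell}$. By (A.4) and (A.5), $\|\tau*\nu^{\otimes d}\|\le2\ell\delta_n$. We obtain
$$|c(\theta^\star,\gamma^\star)|\,|\theta^\star_\lambda-\hat\theta_{n,\lambda}|=\Big|\int\chi g_\lambda\,d\tau\Big|\le C\delta_n .$$
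Thus $|\hat\theta_n-\theta^\star|\le C\delta_n$, and also $\|\hat Z_n-I^\star\|_\infty\le C\delta_n$. Lemma 3 gives the almost sure convergence and the risk bound.

Finally, $c$ is continuous, so $|c|$ is bounded below on a neighborhood of $(\theta^\star,\gamma^\star)$. Since (A.6) holds for every parameter, the argument applies with the same $\chi$ and $\xi$ to any true parameter in this neighborhood. □

### A.5 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1* By continuity, $x_0=(X(I^\star,v_j^\star))_{j\le\ell}$ belongs to the support of $(\mu^\star)^{\otimes\ell}$. Select $q+\ell\dim\mathcal V$ coordinates of the map whose Jacobian matrix is invertible at the base point. They define an analytic diffeomorphism on an open neighborhood $\mathcal W$ of this point.

By compactness and uniqueness, $x_0$ has a neighborhood $\mathcal U$ such that every point of $\Theta\times\mathcal V_A^\ell$ whose noise-free images fall in $\mathcal U$ belongs to $\mathcal W$. After shrinking $\mathcal U$, define $T$ as the $\theta$-component of the local inverse, applied to the selected coordinates. □

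The next lemma is a variant of the classical lower bound on the periods of a Lipschitz vector field [24].

**Lemma 4** *If $v\in\mathcal V$ and $\Phi_v$ is the identity, then $v=0$.*

*Proof* The set $\{x\in\Omega:v(x)=0,\ Dv(x)=0\}$ is closed. It contains the corner $0$, because $v$ vanishes on both adjacent edges. We show that it is also open in $\Omega$.

If $x$ is close enough to a point of this set, then $\|Dv\|\le1/2$ along the trajectory of $x$ up to time $1$. The velocity $z(t)=v(\Phi_v^t(x))$ solves $z'=Dv\,z$, so $|z(t)-z(0)|\le(e^{1/2}-1)|z(0)|$. On the other hand, $\int_0^1z(t)dt=\Phi_v(x)-x=0$. As $e^{1/2}-1<1$, this forces $v(x)=z(0)=0$. The set is therefore open, and it equals $\Omega$. □

*Proof of Theorem 3* Let $\mathcal P_D$ be the space of polynomials of degree at most $D$, which has dimension $q$. Write the fields as $v_0+su$, where $u$ is in the unit sphere of $\mathcal V$ and $0\le s\le s_0:=\operatorname{diam}\mathcal V_A$. For $s>0$, define a linear map on $\mathcal P_D^2$ by
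$$L_{s,u}(Z,W)=\frac{Z\circ\Phi_{v_0+su}-Z\circ\Phi_{v_0}}s+W\circ\Phi_{v_0},$$
and let $L_{0,u}$ be its limit as $s\to0$. Since $(v,x)\mapsto\Phi_v(x)$ is $C^1$, the value $L_{s,u}(Z,W)(x)$ is continuous in $(s,u,x)$.

*Step 1: each $L_{s,u}$ has rank at least $q+D$.* Near the corner $0$, every field of $\mathcal V$ agrees on $\Omega$ with an analytic field that is $O(|x|^2)$.

Suppose first that $u$ does not vanish identically near $0$. Let $u_k$, of degree $k\ge2$, be its first nonzero homogeneous term. The trajectories of $v_0+su$ and $v_0$ started at $x$ are both $x+O(|x|^2)$ up to time $1$. Their difference $z$ satisfies
$$z'=O(|x|)\,|z|+s\,u_k(x)+s\,O(|x|^{k+1}).$$
By Gronwall's lemma, uniformly in $s\le s_0$,
$$\Phi_{v_0+su}(x)-\Phi_{v_0}(x)=s\big(u_k(x)+O(|x|^{k+1})\big).$$
If $Z$ is homogeneous of degree $D$, it follows that, for $0\le s\le s_0$,
$$L_{s,u}(Z,W)=u_k\cdot\nabla Z+O(|x|^{D+k})+W\circ\Phi_{v_0}.$$
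If this function vanishes, then $W=O(|x|^{D+1})$ on $\Omega$. Hence $W=0$, and then $u_k\cdot\nabla Z=0$.

Two homogeneous solutions $Z_1,Z_2$ of degree $D$ of the last equation satisfy $\det(\nabla Z_1,\nabla Z_2)=0$. Euler's identity then gives $Z_1\nabla Z_2=Z_2\nabla Z_1$, so they are proportional. On a subspace of dimension $D+1+q$, the kernel of $L_{s,u}$ thus has dimension at most one, as required.

Suppose now that $u$ vanishes near $0$. This can only occur in case (a), where $v_0=0$. For $s>0$, Lemma 4 shows that $\Phi_{su}$ does not preserve one of the two coordinates, say $x_1$. For $s=0$, one component of $u$, say the first, is not identically zero.

Restrict $Z$ to the span of $x_1,\dots,x_1^D$, and assume that $L_{s,u}(Z,W)=0$. Near $0$ this function equals $W$, so $W=0$.

- If $s=0$, then $\partial_1Z$ vanishes on a nonempty open set, and $Z=0$.
- If $s>0$, then $Z\circ\Phi_{su}=Z$. Suppose that $Z\ne0$. On each vertical segment, the first coordinate of $\Phi_{su}$ then takes finitely many values. It is continuous and equals $x_1$ on the bottom edge, so it equals $x_1$ everywhere. This is a contradiction.

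Thus $L_{s,u}$ is injective on a subspace of dimension $q+D$.

*Step 2: restriction to the grid.* In case (a), let $O$ be the interior of $\Omega$ with the knot lines removed. In case (b), let $O$ be the interior of $\Omega$. Let $S$ be the set of pixels in $O$.

Since $O$ is dense, Step 1 provides, for each $(s,u)$, a set of $q+D$ points of $O$ at which the evaluations of $L_{s,u}$ have a nonzero minor of order $q+D$. This minor remains nonzero when $(s,u)$ and the points move slightly. By compactness of the set of pairs $(s,u)$, there is $h_0$ such that, on every grid of mesh at most $h_0$, the restriction $L_{s,u}^S$ to $S$ has rank at least $q+D$ for all $(s,u)$. After decreasing $h_0$, the map $W\mapsto(W\circ\Phi_{v_0})|_S$ is also injective on $\mathcal P_D$.

*Step 3: the exceptional set.* Identify $\mathcal P_D$ with $\mathbb R^q$, and let
$$\mathcal N=\big\{Z-sW:\ L_{s,u}^S(Z,W)=0\text{ for some }(s,u)\big\}.$$
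We treat $s>0$ and $s=0$ separately. In both cases $L^S_{s,u}$ is a $C^1$ function of at most $2K$ parameters. Where a given minor of order $q+D$ is nonzero, Cramer's rule expresses any element of the kernel as a $C^1$ function of these parameters and of $q-D$ of its own coordinates. Hence $\mathcal N$ is covered by countably many $C^1$ images of sets of dimension at most $2K+q-D<q$. It is therefore Lebesgue-null.

*Step 4: conclusion.* Let $I^\star\notin\mathcal N$. We check the conditions of Proposition 1 with $\ell=1$ and $v_1^\star=v_0$.

For uniqueness, suppose that $Z\circ\Phi_{v_0+su}=I^\star\circ\Phi_{v_0}$ on $S$. If $s>0$, then $L_{s,u}^S(Z,(Z-I^\star)/s)=0$, which would put $I^\star$ in $\mathcal N$. So $s=0$, and $Z=I^\star$ by Step 2.

For the differential, note that a nonzero vector in its kernel has a nonzero $\mathcal V$-component, again by Step 2. After normalization, such a vector gives $L_{0,u}^S(I^\star,W)=0$. This is also excluded.

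Analyticity follows from the analytic dependence of a flow on its parameters. In case (a), we use the fact that, for $v$ near $0$, the trajectory of each pixel of $S$ stays in a cell on which all the $e_k$ are polynomials. □

### A.6 Proof of Proposition 2

Only $Y_i=(I_i(p'),I_i(p''))$ depends on the template, and we write $a=a^1$.

(i) Assumption H4 holds with $T(x)=(x(p')^2+x(p'')^2)^{1/2}$. The noise-free images of $Z_\theta$ form a circle of radius $\theta$. Up to a term that does not depend on $\theta$, the contrast of [7] is therefore $\frac1n\sum_i(|Y_i|-\theta)^2$. Its minimizer converges to $\min(2,\mathbb E|Y_1|)$. Since $\nu\otimes\nu$ is not carried by a line, Jensen's inequality is strict, and $\mathbb E[\,|Y_1|\mid a]>|\mathbb E[Y_1\mid a]|=1$.

(ii) Let $k=\lceil\log_2(2n)\rceil$ and $h=A/k$. Let $P_A$ be the law of $h$ times a binomial variable with parameters $(k,1/2)$. Let $\nu=\upsilon^{*k}$, where $\upsilon$ is the uniform law on $[-h,h]$. Take
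$$Z_\pm=Z\big[a\mapsto a,\ a\mapsto\pm h\cos(\pi a/h)\big].$$
The difference between the two laws of $Y_1$ is
$$\big(2^{-k}(\delta_0-\delta_h)^{*k}*\upsilon^{*k}\big)\otimes\big((\delta_h-\delta_{-h})*\nu\big),$$
where $\delta_x$ is the Dirac mass at $x$. The measure $(\delta_0-\delta_h)*\upsilon$ has total variation norm $1$. The total variation distance between the two laws is thus at most $2^{-k}$, and the distance between the laws of the two samples is at most $1/2$. Any estimator therefore selects the wrong template with probability at least $1/4$ under one of them.

Each point $(jh,\pm(-1)^jh)$ is at distance at least $h/2$ from the curve $a\mapsto(a,\mp h\cos(\pi a/h))$. Indeed, when $|a-jh|<h/2$, the second coordinates differ by at least $h$. The wrong template thus has $F_0\ge h^2/4$, and the risk is at least $h^2/16$.

(iii) Let $g(a)=\exp(1/(2A-a))$. Take $\psi_1=Z[a\mapsto a,g]$, $\psi_2=Z[0,1]$, $\Theta=\{1\}\times[-1,1]$ and $\theta^\star=(1,0)$. Then H4 holds with $T(x)=(1,x(p'')-g(x(p')))$.

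Let $\phi$ be the standard Gaussian density on $\mathbb R^2$, let $m(a)=(a,g(a))$, and let $f_0(y)=\int\phi(y-m(a))dP_A(a)$ be the density of $Y_1$. We have $f_0(y)\ge ce^{-C|y|}\phi(y)$. For a bounded function $b$, put
$$\mathcal Sb(y)=\frac1{f_0(y)}\int\phi(y-m(a))\,b(a)\,dP_A(a).$$

We claim that the functions $\mathcal Sb$ are dense in $L^2(f_0)$. Let $k\in L^2(f_0)$ be orthogonal to all of them. By the Cauchy–Schwarz inequality and the lower bound on $f_0$, the function $H(x)=\int k(y)\phi(y-x)dy$ is entire on $\mathbb C^2$. Orthogonality gives $H(a,g(a))=0$ on $[-A,A]$, and hence on $\mathbb C\setminus\{2A\}$. Now $g$ takes every value $\zeta\ne0$ along a sequence tending to $2A$, so $H(\cdot,\zeta)\equiv0$. Thus $H\equiv0$, and $k=0$ by the injectivity of the Laplace transform. This proves the claim.

The score $s_0=-\partial_2f_0/f_0$ belongs to $L^2(f_0)$ and is centered. Moreover $\mathcal S1=1$, and the mean of $\mathcal Sb$ is $\int b\,dP_A$. Given $\eta>0$, we can therefore choose a bounded $b$ with $\int b\,dP_A=0$ and $\|s_0+\mathcal Sb\|_{L^2(f_0)}<\eta$.

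For small $t$, let $f_t$ be the density of $Y_1$ when $\theta=(1,t)$ and the coefficients have law $(1+tb)P_A$. Taylor's formula gives
$$|f_t-f_0-t(s_0+\mathcal Sb)f_0|(y)\le Ct^2e^{C|y|}\phi(y).$$
Hence $\chi^2(f_t,f_0)\le\eta^2t^2$ for small $t$.

Take $t=1/(2\eta\sqrt n)$. For large $n$, this alternative lies in the given neighborhood. The $\chi^2$ divergence between the two samples is at most $e^{1/4}-1$, so their total variation distance is at most $1/2$. The two-point bound gives a minimax risk of at least $t^2/16=1/(64\eta^2n)$. Since $\eta$ is arbitrary, the proof is complete. □
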